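# Worst-Case Bias of Modular Shrinkage in Wide Near-Identity Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular meta-learning with shrinkage fits one prior variance per module by minimizing the validation loss of the MAP estimate, and reads large variances as evidence of task specificity. The procedure is known to recover the true variances in linear Gaussian models. We ask how much nonlinearity this guarantee tolerates. Our model is correctly specified, with $D$ parameters, $N$ Gaussian observations per task, infinitely many tasks, and a mean map whose Jacobian is within a small $\eta$ of the identity. For variances in a fixed positive range, we show that globally optimal meta-training misestimates the variance of a module of size $D_m$ by at most a constant times
$$\min\{1,\ \eta N^{1/4}\sqrt{D/D_m}\}.$$
We construct smooth maps that attain this bound for every $N$ and every small $\eta$, once the modules are wide enough. For bounded $N$ we also allow zero variances. A nonlinearity of order $D^{-1/2}$ can then give nearly the largest permitted variance to a parameter shared by all tasks, and nearly zero variance to a strongly task-specific one. This order is optimal.

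## 1 Introduction

When a large model is adapted to many small tasks, it helps to know which of its parts need to change. Chen et al. [1] learn this from data. They give each module a Gaussian prior, tune the prior on validation loss, and adapt the modules with the largest variances. They prove consistency for a scalar normal mean. They leave open whether the learned variances track task sensitivity in general, particularly when module sizes differ greatly [1, Section 4.3].

Exact consistency is too much to expect of a nonlinear model, because the method replaces each task posterior by its mode. One might still hope that a nonlinearity of size $\eta$ causes an error of order $\eta$. A simple moment estimator has this property, whatever the module sizes and the amount of data per task.

We show that validation-based shrinkage does not have it. Its worst-case error is amplified by the square root of the ratio between the size of the model and the size of the module. For wide modules it is amplified again by the fourth root of the number of observations per task. Both effects occur with a correct model, infinitely many tasks and exact optimization.

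We prove three results for Gaussian observations with a near-identity mean map and bounded variances. First, the learned variances lie in an explicit ellipsoid around the truth (Theorem 1). Second, for wide modules and variances bounded away from zero, every point of a constant-factor smaller ellipsoid can be learned, to any prescribed relative accuracy (Theorem 2). Third, with few observations per task, small modules placed beside a large one can be assigned arbitrary variances, including zero (Theorem 3). This answers the question of [1] in the negative and gives the order of the nonlinearity at which the failure begins.

### 1.1 Related Work

The closest positive results concern linear models. Besides the scalar analysis in [1], Chada et al. [2] show that bilevel learning recovers the scale of the prior in linear inverse problems. They also treat nonlinear problems, where their target is the minimizer of the population loss. Alberti et al. [3] show that, for an injective linear forward map, the optimal Tikhonov regularizer is given by the true mean and covariance, even in infinite dimensions. We study the distance between the population minimizer and the true prior, which is zero in these linear settings. We know of no earlier matching bounds for it.

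The dangers of optimizing over latent variables have been known since Neyman and Scott [4]. Breslow and Lin [5] compute biases of mode-based approximations in mixed models. Dunlop et al. [6] show that the consistency of joint MAP hyperparameter estimation depends on the parameterization, through a missing Jacobian determinant. Gribonval [7] shows that the penalty that is best for prediction need not be the negative log-prior. Our constructions exploit these known phenomena, for the validation criterion that [1] introduced to avoid the failure of joint MAP estimation.

Our proofs use Gaussian integration by parts [8] and the relation between denoising risk and score matching [9, 10]. One construction adds small high-frequency ripples to a map, a device that goes back at least to Nash [11].

## 2 Meta-Learning with Shrinkage

We use the Gaussian likelihood of the synthetic experiments in [1], with unit noise. The $D$ parameters are divided into $M$ modules of sizes $D_1,\dots,D_M$. We write $s_m=\sigma_m^2$ for the variance of module $m$, and $\Sigma=\mathrm{diag}(s_mI_{D_m})$. A star marks a true value. A task is generated by
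$$\theta\sim\mathcal N(0,\Sigma^*),\qquad x_n\mid\theta\sim\mathcal N(f(\theta),I_D),$$
where the learner knows $f$. The mean of the $N$ training observations is $y=f(\theta)+\xi/\sqrt N$, with $\xi$ standard normal and independent of $\theta$.

Given a candidate prior mean $\phi$ and variances $s$, task adaptation returns
$$\hat\theta=\arg\min_\vartheta\ \frac N2|y-f(\vartheta)|^2+\sum_m\frac{|\vartheta_m-\phi_m|^2}{2s_m},\tag{1}$$
where $s_m=0$ imposes $\vartheta_m=\phi_m$. With infinitely many tasks, the validation loss is an increasing affine function of
$$\mathcal R(\phi,s)=\mathbb E|f(\hat\theta)-f(\theta)|^2 .$$

As in [1], the variances are restricted to an interval. Fix $B\ge2$ and let
$$\mathcal I=\{x\in[0,B]:\ x+1/N\ge1/B\}.$$
This interval contains $[1/B,B]$, and it equals $[0,B]$ when $N\le B$. We assume $s^*\in\mathcal I^M$ and search over $\phi\in\mathbb R^D$ and $s\in\mathcal I^M$.

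We consider exact versions of the two long-adaptation algorithms of [1].

- A **σ-iMAML solution** is a global minimizer $(\hat\phi,\hat s)$ of $\mathcal R$.
- A **σ-Reptile solution** is a pair at which $\hat s$ minimizes $\mathcal R(\hat\phi,\cdot)$ and $\mathbb Ep=0$. Here $p=N\,\partial f(\hat\theta)^\top(y-f(\hat\theta))$, and $\partial f$ is the Jacobian. For positive variances, $p=\Sigma^{-1}(\hat\theta-\phi)$ is the direction in which σ-Reptile moves $\phi$.

A σ-Reptile solution is *centered* if $\hat\phi=0$, so that it has the correct mean.

## 3 Near-Identity Models

Let $\mathcal F_\eta$ be the set of $C^1$ maps $f:\mathbb R^D\to\mathbb R^D$ with $f(0)=0$ and $\|\partial f-I\|_{\rm op}\le\eta$ everywhere. Throughout, $0<\eta\le\eta_0$, where $\eta_0\le1/2$ is a small constant depending only on $B$. The scalar example of [1] corresponds to $D=1$ and $f=\mathrm{id}$.

In this class, task sensitivity has a clear meaning. Define it as the error per parameter that freezing a module causes, even with unlimited task data:
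$$\mathrm{sens}_m=\frac1{D_m}\inf_{a}\ \mathbb E\min_{\vartheta:\ \vartheta_m=a}|f(\vartheta)-f(\theta)|^2 .$$

**Proposition 1.** *For $f\in\mathcal F_\eta$,*
$$(1-\eta)^2s_m^*\le\mathrm{sens}_m\le(1+\eta)^2s_m^*,\qquad\Big|\frac{\operatorname{tr}\operatorname{Cov}(y_m)}{D_m}-\frac1N-s_m^*\Big|\le3B\eta .$$

Thus the true variances measure sensitivity, and they can be estimated to accuracy $O(\eta)$ without even knowing $f$. All proofs are in the appendix.

## 4 Bias of the Learned Variances

We measure errors in the norm $|s|_D=(\sum_mD_ms_m^2)^{1/2}$.

### 4.1 An upper bound

**Theorem 1.** *There is $C=C(B)$ such that, for every $f\in\mathcal F_\eta$, every σ-iMAML or σ-Reptile solution satisfies*
$$|\hat s-s^*|_D\le C\eta N^{1/4}\sqrt D .$$
*If $\eta^2\sqrt N\le1$, the same bound holds for $|\hat\phi|$.*

The exponent $1/4$ has a simple origin. After scaling residuals by $N$, the nonlinearity changes the MAP residual by $O(\eta\sqrt D)$ and the Bayes residual by $O(\eta\sqrt{ND})$. Their product can compete with the quadratic cost $|s-s^*|_D^2$ of using the wrong prior.

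### 4.2 A matching construction

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c_1,C_1>0$, depending only on $B$ and $\varepsilon$, with the following property. Let $s^*,\tau\in[1/B,B]^M$, and suppose that $\Delta=|\tau-s^*|_D$ satisfies*
$$C_1N\sqrt M\ \le\ \Delta\ \le\ c_1\eta N^{1/4}\sqrt D.\tag{2}$$
*Then there is a smooth odd $f\in\mathcal F_\eta$ for which every σ-iMAML solution and every centered σ-Reptile solution satisfies*
$$|\hat s-\tau|_D\le\varepsilon\Delta .$$

Solutions of both kinds exist whenever $f$ is odd. The right inequality in (2) depends on the module sizes only through their proportions. The left inequality is a width requirement: for fixed $N$ and $\tau\ne s^*$, it holds once all modules are enlarged by a sufficient common factor.

**Corollary 1.** *Let $s^*\in[1/B,B]^M$ and $\mu_m=\min\{1,\eta N^{1/4}\sqrt{D/D_m}\}$. There are $c,C>0$, depending only on $B$, such that if $D_m\mu_m^2\ge CMN^2$, then for either algorithm*
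$$c\mu_m\le\sup_{f\in\mathcal F_\eta}\ \sup_{\text{solutions}}|\hat s_m-s_m^*|\le C\mu_m .$$

The idea is to let $f^{-1}$ multiply all coordinates by a common gain $1+O(H/D)$, for a function $H$ of our choice. The prior penalty has size of order $D$, so this tiny gain changes it by a multiple of $H$. Adaptation then behaves as though a *hidden penalty* $H$ had been added to (1). For bounded $N$, we choose $H$ so that meta-training must use the variances $\tau$ to cancel it.

The factor $N^{1/4}$ needs a second idea. We put a ripple of wavelength about $N^{-1/2}$ into the distribution of $f(\theta)$. The posterior mean benefits from this ripple, but the posterior mode does not. In wide modules, the norms of the adapted modules reveal which variances were used. We choose a hidden penalty that lets the mode benefit from the ripple only when those norms correspond to $\tau$.

### 4.3 Task-Specific Module Selection

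For bounded $N$, the next result needs no lower bound on the sizes of the affected modules, and it allows exactly shared modules.

**Theorem 3.** *Let $N\le B$, $s_M^*=1$ and $d=\sum_{m<M}D_m\ge1$. For $m<M$, let $s_m^*,\tau_m\in[0,B]$ be arbitrary. For every $\varepsilon>0$ there is $C=C(B,\varepsilon)$ such that, if $\eta\ge C\sqrt{d/D}$, then for some smooth odd $f\in\mathcal F_\eta$ every σ-iMAML solution and every centered σ-Reptile solution satisfies*
$$\sum_{m<M}D_m(\hat s_m-\tau_m)^2\le\varepsilon^2d .$$
*Moreover, $\sup_\vartheta|f(\vartheta)-\vartheta|\le Cd/\sqrt D$.*

**Example 1.** Take two scalar modules beside one large module, with $(s_1^*,s_2^*)=(0,B)$ and $(\tau_1,\tau_2)=(B,0)$. The first parameter is identical in all tasks, yet it receives nearly the largest permitted variance. The second is the most task-sensitive parameter of the model, yet it receives nearly zero. A map within $O(D^{-1/2})$ of the identity, in both value and derivative, is enough. By Theorem 1, a nonlinearity of size $o(D^{-1/2})$ is not.

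**Example 2.** Take two modules of equal size, with $s^*=(1/B,B)$ and $\tau=(B,1/B)$. For large $N$ and $D\ge CN^2$, Theorem 2 reverses their ranking with $\eta$ of order $N^{-1/4}$. Theorem 1 again shows that this order is optimal.

### 4.4 Discussion

The learned prior is, by definition, good for MAP prediction at the training sample size. What fails is its interpretation. In Example 1, freezing the second parameter costs at least $(1-\eta)^2B$ in squared error, however much data later becomes available.

Our results are worst-case statements about global optima. The maps are designed for a given $N$ and prior, and we make no claim about standard architectures or about which optimum gradient descent finds. We omit the damping and the weak variance regularizer used in the experiments of [1]. We also do not determine the sharp dependence on $N$ when the width requirement fails.

## 5 Conclusions

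For wide near-identity Gaussian models with variances in a fixed positive range, the worst-case bias of a learned module variance has order $\min\{1,\eta N^{1/4}\sqrt{D/D_m}\}$. A correct prior family and a nearly perfect condition number therefore do not suffice to justify ranking modules by their learned variances. A stronger guarantee must use more of the model's structure, or a different estimator.

## Broader Impact

This work is theoretical. It suggests checking a module selection directly, for example by ablation, before treating it as a finding about the tasks.

# Appendix

Appendix A proves Proposition 1 and Theorem 1. Appendix B develops hidden penalties and uses them to prove Theorem 3, and Theorem 2 for bounded $N$. Appendix C proves Theorem 2 for large $N$ and deduces Corollary 1.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. For random vectors, $O(\cdot)$ and $o(\cdot)$ refer to $\|\cdot\|$. Positive constants $c,C$ depend only on $B$ unless stated otherwise. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

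We use the Gaussian Poincaré inequality in the following form. If $X$ is a $C$-Lipschitz image of a standard Gaussian vector, then $\operatorname{Var}k(X)\le C^2\mathbb E|\nabla k(X)|^2$ for smooth $k$, and $\operatorname{Var}k(X)\le C^2$ for 1-Lipschitz $k$. Every nonnegative variable $Y$ satisfies $\mathbb E(Y-\|Y\|)^2\le2\operatorname{Var}Y$. Hence, for such $X$,
$$\sum_m\mathbb E\big(|X_m|-\|X_m\|\big)^2\le CM.\tag{3}$$

## A Analysis

**Proof of Proposition 1.** The map $f$ changes distances by a factor in $[1-\eta,1+\eta]$, and $\mathrm{sens}_m=s_m^*$ for the identity. This gives the first claim. Each coordinate of $f-\mathrm{id}$ is $\eta$-Lipschitz, so it has variance at most $B\eta^2$ under the prior. Thus $|\operatorname{Var}f_i(\theta)-\operatorname{Var}\theta_i|\le2B\eta+B\eta^2$, which gives the second. ∎

### A.1 The MAP and Bayes residuals

Define
$$r=f-\mathrm{id},\qquad u=f(\theta),\qquad\hat u=f(\hat\theta),\qquad y^\circ=\theta+\xi/\sqrt N,$$
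$$A=(\Sigma+I/N)^{-1},\qquad S=A\Sigma=I-A/N.$$
The diagonal entries $a_m$ of $A$ lie in $[1/(B+1),B]$, and $y^\circ$ has covariance $(A^*)^{-1}$. The MAP and Bayes residuals are
$$z=N(y-\hat u),\qquad z^*=N(y-\mathbb E[u\mid y])=\sqrt N\,\mathbb E[\xi\mid y].$$

Substituting $\vartheta=\phi+\Sigma^{1/2}\zeta$ turns (1) into a coercive problem with penalty $|\zeta|^2/2$. A minimizer therefore exists and satisfies
$$\hat\theta-\phi=\Sigma p,\qquad p=\partial f(\hat\theta)^\top z.\tag{4}$$
The minimum value minus $N|y|^2/2$ is concave in $y$, with supergradient $-N\hat u$. So $\hat u$ is unique for almost every $y$, and so is $\hat\theta$ because $f$ is injective.

**Lemma 1.** *We have $z=A(y-\phi)+e$ and $z^*=A^*y+w$, where*
$$e=S(z-p)-Ar(\hat\theta),\tag{5}$$
$$w=-\mathbb E\big[A^*r(\theta)+\sqrt N\,S^*\partial r(\theta)^\top\xi\ \big|\ y\big].\tag{6}$$
*Moreover,*
$$|z|+|p|\le C(|y|+|\phi|),\qquad|e|\le C\eta(|y|+|\phi|),$$
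$$\|w\|\le C\|r(\theta)\|+\sqrt N\,\big\||\partial r(\theta)|_F\big\|\le C\eta\sqrt{ND}.$$

*Proof.* By (4), $y-\phi=\Sigma p+r(\hat\theta)+z/N$. Multiplying by $A$ gives (5). Since $|z-p|\le\eta|z|$ and $|\hat\theta|\le|\phi|+2B|z|$,
$$|e|\le C\eta(|\phi|+|z|)\le C\eta(|\phi|+|y|+|e|).$$
For small $\eta_0$ the last term can be absorbed, which proves the pointwise bounds.

Gaussian integration by parts against the likelihood gives
$$\mathbb E[\theta\mid y]=\sqrt N\,\Sigma^*\,\mathbb E[\partial f(\theta)^\top\xi\mid y].$$
Insert this into $y=\mathbb E[\theta+r(\theta)\mid y]+z^*/N$ and multiply by $A^*$ to obtain (6). The bound on $w$ follows from Jensen's inequality and the independence of $\xi$ and $\theta$. ∎

In particular,
$$\hat u=Sy+A\phi/N-e/N.\tag{7}$$

### A.2 The validation loss

Put
$$F(\phi,s)=\|z-z^*\|^2-\|w\|^2,\qquad\rho^2=|s-s^*|_D^2+|\phi|^2 .$$
By orthogonality of conditional expectation, $F$ differs from $N^2\mathcal R$ by a quantity independent of $(\phi,s)$.

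**Lemma 2.** *For all $(\phi,s)$,*
$$c\rho^2-C\eta^2D\ \le\ F+2\mathbb E[e\cdot w]\ \le\ C\rho^2+C\eta^2D .$$

*Proof.* Let $\Gamma=A-A^*$, $q=\Gamma y-A\phi$ and $q^\circ=\Gamma y^\circ-A\phi$. Then $z-z^*=q+e-w$, so
$$F+2\mathbb E[e\cdot w]=\|q+e\|^2-2\mathbb E[q\cdot w].$$
Since $|a_m-a_m^*|=a_ma_m^*|s_m-s_m^*|$, we have $c\rho\le\|q^\circ\|\le C\rho$. Also $\|q+e-q^\circ\|\le C\eta(\sqrt D+\rho)$.

For the cross term, note that
$$\mathbb E[q\cdot z^*]=\sqrt N\,\mathbb E[q\cdot\xi]=\operatorname{tr}\Gamma=\mathbb E[q^\circ\cdot A^*y^\circ].$$
Using $y=y^\circ+r(\theta)$, we obtain
$$\mathbb E[q\cdot w]=\mathbb E[q^\circ\cdot A^*y^\circ-q\cdot A^*y]=-\mathbb E\big[(q^\circ+\Gamma y^\circ+\Gamma r(\theta))\cdot A^*r(\theta)\big].$$
Its absolute value is at most $C\rho\eta\sqrt D+C\eta^2D$. For small $\eta_0$, Young's inequality completes the proof. ∎

These lemmas also give existence of solutions. The MAP estimate is continuous in $(\phi,s)$ wherever it is unique, so $F$ is continuous by dominated convergence. It is coercive in $\phi$, and hence has a minimizer. If $f$ is odd and $\phi=0$, then $\mathbb Ep=0$ by symmetry. In that case every minimizer of $F(0,\cdot)$ is a centered σ-Reptile solution.

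**Proof of Theorem 1.** Let $G=\eta^2\sqrt N\,D$. If $G>D$, the claim follows from $|\hat s-s^*|_D\le B\sqrt D$. Otherwise Lemma 1 gives
$$|\mathbb E[e\cdot w]|\le CG(1+\rho/\sqrt D)\le CG+C\rho\sqrt G.$$
Lemma 2 then yields
$$c\rho^2-CG\le F\le C\rho^2+CG .$$
A σ-iMAML solution has $F\le F(0,s^*)\le CG$, and so $\rho^2\le CG$.

For σ-Reptile, use $|p-A(y-\phi)|\le C\eta(|y|+|\phi|)$ and $|\mathbb Ey|\le C\eta\sqrt D$. The condition $\mathbb Ep=0$ then forces $|\hat\phi|\le C\eta\sqrt D$. Thus $F(\hat\phi,\hat s)\le F(\hat\phi,s^*)\le CG$, and again $\rho^2\le CG$. ∎

## B Constructions for Bounded $N$

From now on, "solution" means a σ-iMAML solution or a centered σ-Reptile solution. Either kind satisfies $F(\hat\phi,\hat s)\le F(0,s)$ for all $s$.

### B.1 Hidden penalties

We construct $g=f^{-1}$. If $g$ is smooth and odd and $\|\partial g-I\|_{\rm op}\le\lambda\le1/2$, then $f$ exists, is smooth and odd, and lies in $\mathcal F_{2\lambda}$. Also,
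$$r(\theta)=u-g(u),\qquad\partial r(\theta)=\partial g(u)^{-1}-I.$$
Let
$$v(x)=\frac{x}{\sqrt{D(D+|x|^2)}},\qquad\text{so that}\quad|v|\le D^{-1/2},\quad\|\partial v\|_{\rm op}\le1/D.$$
For $g=g_0+Hv$, with $H$ a scalar function, the relation $z=\partial g(\hat u)^\top p$ reads
$$z=\partial g_0(\hat u)^\top p+\alpha\nabla H(\hat u)+H(\hat u)\,\partial v(\hat u)^\top p,\qquad\alpha=v(\hat u)\cdot p.\tag{8}$$
The next lemma, which holds for all $N$, shows that $\alpha$ is nearly a positive constant.

**Lemma 3.** *Let $s'\in\mathcal I^M$ have $s'_m\ge1/B$ on modules containing at least half of the coordinates, and let $A',S'$ be its matrices. Then $\bar\alpha(s')=\mathbb E[v(S'y^\circ)\cdot A'y^\circ]$ lies in $[c,C]$. For every $f\in\mathcal F_\eta$ and all $(\phi,s)$,*
$$\|\alpha-\bar\alpha(s')\|\le C\eta+C(1+|\phi|+|s-s'|_D)/\sqrt D .$$

*Proof.* Write $v(S'y^\circ)\cdot A'y^\circ=X/Y$, where $X=S'y^\circ\cdot A'y^\circ$ and $Y=\sqrt{D(D+|S'y^\circ|^2)}$. We have $\mathbb E\sqrt X\ge c\sqrt D$ and $\mathbb EY\le CD$. By Cauchy–Schwarz, $\bar\alpha\ge(\mathbb E\sqrt X)^2/\mathbb EY\ge c$. The upper bound follows from $|v|\le D^{-1/2}$.

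The gradient of $X/Y$ in $y^\circ$ has norm at most $C(|y^\circ|/D+D^{-1/2})$, so its variance is at most $C/D$. By Lemma 1 and (7), both $\hat u-S'y^\circ$ and $p-A'y^\circ$ have $L^4$ norm at most $C(\eta\sqrt D+|\phi|+|s-s'|_D)$. Now apply Hölder's inequality to
$$|\alpha-X/Y|\le|p-A'y^\circ|/\sqrt D+|\hat u-S'y^\circ|\,|A'y^\circ|/D .\qquad∎$$

For the rest of Appendix B we assume $N\le N_0$, and constants may also depend on $N_0$. Let $u^\circ=S^*y^\circ$, the Bayes estimate in the linear model.

**Lemma 4.** *Suppose that $s^*$ satisfies the hypothesis of Lemma 3. Let $H$ be smooth and even, with $|H|\le\ell^2$ and $|\nabla H|\le\ell$, where $1\le\ell\le c\sqrt D$. Put $\delta=\ell^2/\sqrt D$ and $f=(\mathrm{id}+Hv/\bar\alpha(s^*))^{-1}$. Then $f\in\mathcal F_{C\ell/\sqrt D}$, $|r|\le C\delta$, and the following hold.*

*(a) Every solution has $\rho\le C\ell$. For every $s$, it also satisfies*
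$$\|\hat u(\hat\phi,\hat s)-u^\circ\|\le\|\hat u(0,s)-u^\circ\|+C\delta .$$

*(b) For all $(\phi,s)$,*
$$\hat u-\phi=\Sigma\big(N(y^\circ-\hat u)-\nabla H(\hat u)\big)+O(\delta+\ell\rho/\sqrt D).$$

*Proof.* We have $|Hv|\le\delta$. The matrix $\partial(Hv)=v\nabla H^\top+H\partial v$ has operator norm at most $2\ell/\sqrt D$ and Frobenius norm at most $2\delta$. This gives the first assertions, and Lemma 1 gives $\|w\|\le C\delta$.

The bound on $\rho$ is Theorem 1. The comparison in (a) follows from
$$z-z^*=N(u^\circ-\hat u)+NS^*r(\theta)-w=N(u^\circ-\hat u)+O(\delta).$$
For (b), equation (8) applied to $H/\bar\alpha(s^*)$ and Lemma 3 give
$$p=z-\nabla H(\hat u)+O(\delta+\ell\rho/\sqrt D).$$
Substitute this into (4), using $\hat\theta=\hat u+O(\delta)$ and $y=y^\circ+O(\delta)$. ∎

### B.2 Proof of Theorem 2 for $N\le N_0$

Let $\kappa_m=1/s_m^*-1/\tau_m$, $K=\mathrm{diag}(\kappa_mI_{D_m})$ and $R_m=\|y_m^\circ\|$. Define a smooth even function $k$ by
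$$\nabla k(x)_m=\kappa_m\chi(|x_m|/R_m)\,x_m,\qquad\mathbb Ek(u^\circ)=0 .$$
Then $|\nabla k|\le C\Delta$, and so $\|k(u^\circ)\|\le C\Delta$. For a large $L$, take
$$H=L\Delta^2\tanh\big(k/(L\Delta^2)\big),\qquad\ell=C\sqrt L\,\Delta .$$
Constants below do not depend on $L$. Given $L$, choose $c_1$ and $C_1$ in (2) so that Lemma 4 applies, $f\in\mathcal F_\eta$, and $\delta+\sqrt M\le\Delta/L$.

We need two estimates for a random vector $U$. Since $1-\operatorname{sech}^2x\le|x|$,
$$\|\nabla H(U)-\nabla k(U)\|\le C(1+\|U-u^\circ\|)/L.\tag{9}$$
Also, $|\nabla k(x)_m-\kappa_mx_m|\le C(|x_m|-R_m)_+$. So if $|U_m|\le|y_m^\circ|+|\zeta_m|$ for all $m$, then (3) gives
$$\|\nabla k(U)-KU\|\le C(\sqrt M+\|\zeta\|).\tag{10}$$

*The target is nearly optimal.* At $(0,\tau)$, Lemma 4(b) and the definition of $u^\circ$ give
$$(N+\Sigma_\tau^{-1})\hat u+\nabla H(\hat u)=Ny^\circ+O(\delta),\qquad(N+\Sigma_\tau^{-1}+K)u^\circ=Ny^\circ.$$
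Subtracting shows that $\|\hat u-u^\circ\|\le C\Delta$. By (9),
$$\big(N+1/\tau_m+\kappa_m\chi(|\hat u_m|/R_m)\big)\hat u_m=Ny_m^\circ+\zeta_m,\qquad\|\zeta\|\le C\Delta/L .$$
The coefficient on the left lies between $N+1/\tau_m$ and $N+1/s_m^*$. Hence $|\hat u_m|\le|y_m^\circ|+|\zeta_m|$, and (10) gives $\nabla H(\hat u)=K\hat u+O(\Delta/L)$. Subtracting again, we find $\|\hat u-u^\circ\|\le C\Delta/L$.

*Every solution is near the target.* By Lemma 4(a), the bound $\|\hat u-u^\circ\|\le C\Delta/L$ also holds at a solution. Since $|u_m^\circ|\le|y_m^\circ|$, estimates (9) and (10) give $\nabla H(\hat u)=Ku^\circ+O(\Delta/L)$ there. Now $N(y^\circ-u^\circ)-Ku^\circ=\Sigma_\tau^{-1}u^\circ$, so Lemma 4(b) becomes
$$(I-\hat\Sigma\Sigma_\tau^{-1})u^\circ-\hat\phi=O(\Delta/L).$$
The vector $u^\circ$ is centered and has covariance at least $cI$. Therefore $|\hat s-\tau|_D\le C\Delta/L$. Take $L=C/\varepsilon$. ∎

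### B.3 Proof of Theorem 3

Here $N_0=B$, and we may assume $d\le D/2$. Pair each coordinate of the first $M-1$ modules with its own coordinate of module $M$. Let $P$ be the projection onto these $2d$ coordinates, and set $\tau_M=1$.

*A two-dimensional problem.* Fix $m<M$. On a pair belonging to module $m$, the vector $y^\circ$ has covariance $V=\mathrm{diag}(s_m^*+1/N,\ 1+1/N)$, and $VS^*=\mathrm{diag}(s_m^*,1)$. Put
$$\gamma^2=2NB,\qquad n=(1,\gamma)^\top,\qquad Q=|n|^2\,n^\top Vn .$$
Choose $\lambda_\infty>0$, depending only on $B$, with $\lambda_\infty Q\le\gamma^2/2$ and $\lambda_\infty\gamma^2\le1/(4N+4)$. Define
$$\lambda(x)=\frac{\lambda_\infty Nx}{Nx+\lambda_\infty},\qquad b=\frac{1+(s_m^*-Q\lambda(\tau_m))/\gamma^2}{1+1/N},\qquad Z(x)=\mathrm{diag}(0,b)+\lambda(x)nn^\top .$$
Then $1/4\le b\le1-1/(2N+2)$. So $Z(\infty)$ is positive definite, with bounded entries, determinant $b\lambda_\infty\ge c$, and $Z(\infty)_{22}\le1-1/(4N+4)$.

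Let $W=NZ(\infty)^{-1}-\mathrm{diag}(0,1)$. Since
$$Z(\infty)^{1/2}WZ(\infty)^{1/2}\succeq(N-Z(\infty)_{22})I,$$
we have $cI\preceq W\preceq CI$. The Sherman–Morrison formula gives, for $x>0$,
$$N\big(W+\mathrm{diag}(1/x,1)\big)^{-1}=Z(x).\tag{11}$$

Let $\Psi_m(x)=\operatorname{tr}[(Z(x)-S^*)V(Z(x)-S^*)]$. Up to an additive constant, this equals
$$Q\lambda(x)^2-2\lambda(x)\big(s_m^*+\gamma^2(1-b(1+1/N))\big)=Q\lambda(x)^2-2Q\lambda(x)\lambda(\tau_m).$$
Since $\lambda'\ge c$ on $[0,B]$,
$$\Psi_m(x)-\Psi_m(\tau_m)=Q(\lambda(x)-\lambda(\tau_m))^2\ge c(x-\tau_m)^2\qquad(0\le x\le B).\tag{12}$$

*The hidden penalty.* Let $K$ equal the corresponding $W-NI$ on each pair, and zero elsewhere. Write $K=K_+-K_-$ for its positive and negative parts. For a large $L$, set
$$H(x)=L^2d\Big[\tanh\frac{x^\top K_+x}{2L^2d}-\tanh\frac{x^\top K_-x}{2L^2d}\Big].$$
This satisfies the bounds of Lemma 4 with $\ell=CL\sqrt d$. Given $L$, take the constant in the theorem so large that the lemma applies, $f\in\mathcal F_\eta$, and $\delta\le\sqrt d/L$. The lemma then also gives the stated bound on $|f-\mathrm{id}|$.

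We have $\nabla H(x)=K(x)x$, where $K(x)$ is obtained from $K$ by multiplying $K_+$ and $K_-$ by scalar factors in $(0,1]$. Thus $cI\preceq N+K(x)\preceq CI$, and
$$|K(x)x-Kx|\le C|Px|\min\{1,|Px|/(L\sqrt d)\}.\tag{13}$$
At $(0,\tau)$ and at any solution, Lemma 4(b) reads
$$\big(I+\Sigma(N+K(\hat u))\big)\hat u=\phi+N\Sigma y^\circ+\zeta,\qquad\|\zeta\|\le C\delta.\tag{14}$$
The matrix on the left is bounded and commutes with $P$. Its inverse is bounded too, because for positive definite $W'$,
$$I+\Sigma W'=W'^{-1/2}(I+W'^{1/2}\Sigma W'^{1/2})W'^{1/2}.$$

At $(0,\tau)$, equation (14) gives $\|P\hat u\|\le C\sqrt d$ and $(I-P)(\hat u-u^\circ)=O(\delta)$. By Lemma 4(a), a solution also has $\|P\hat u\|\le C\sqrt d$, and then (14) gives $|P\hat\phi|\le C\sqrt d$. At both points, therefore,
$$|P\hat u|\le C(\sqrt d+|Py^\circ|+|\zeta|).$$
The function $x\mapsto x\min\{1,x/(L\sqrt d)\}$ is increasing and 2-Lipschitz on $[0,\infty)$, and $\mathbb E|Py^\circ|^4\le Cd^2$. So (13) gives $\|K(\hat u)\hat u-K\hat u\|\le C\sqrt d/L$. Consequently,
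$$\hat u=\Omega(s)y^\circ+(I+\Sigma(N+K))^{-1}\phi+O(\sqrt d/L),\qquad\Omega(s)=N(I+\Sigma(N+K))^{-1}\Sigma .$$

*Comparison.* When $s_M=1$, equation (11) shows that $\Omega(s)$ equals $Z(s_m)$ on each pair. This extends to $s_m=0$ by continuity. At a solution, $|\hat s_M-1|\le C\ell/\sqrt D$, so replacing $\hat s_M$ by $1$ changes $P\Omega(\hat s)y^\circ$ by $O(\delta)$.

Put $\Psi(s)=\sum_{m<M}D_m\Psi_m(s_m)$. Adding a deterministic vector to a centered one cannot decrease its $L^2$ norm. Lemma 4(a) therefore gives
$$\sqrt{\Psi(\hat s)}\le\sqrt{\Psi(\tau)}+C\sqrt d/L .$$
Since $\Psi(\tau)\le Cd$, inequality (12) yields $\sum_{m<M}D_m(\hat s_m-\tau_m)^2\le Cd/L$. Take $L\ge C/\varepsilon^2$. ∎

## C Construction for Large $N$

We prove Theorem 2 for $N>N_0$, where $N_0$ will depend only on $B$ and $\varepsilon$. Appendix B.2 then covers the remaining values of $N$. Constants $c,C$ again depend only on $B$. Set
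$$\omega=\sqrt N,\qquad\beta=\frac{\Delta}{N^{1/4}\sqrt D},\qquad t=L\beta,\qquad h=\frac{\varepsilon\Delta}N,$$
where $L\ge1$ will depend only on $B$. The notation $o(\cdot)$ refers to $N_0,C_1\to\infty$ with $B,L,\varepsilon$ fixed, uniformly in everything else. From (2) and $\Delta\le B\sqrt D$,
$$t=o(1),\qquad D^{-1}=o(1),\qquad h\le B\sqrt D/N,\qquad\sqrt M+t\sqrt D/N=o(h).\tag{15}$$
We will repeatedly use $\beta^2\sqrt N\,D=\Delta^2$.

### C.1 The map

Let $\psi(x)=(\sin\omega x_i)_{i\le D}$ and $g_0(x)=x-\beta\psi(x)/\omega$. Define
$$y^1=g_0^{-1}(\theta)+\xi/\sqrt N,\qquad U(\phi,s)=Sy^1+A\phi/N .$$
The vector $y^1$ is centered and is a $C$-Lipschitz image of a standard Gaussian vector. Its module norms $n_m=\|y_m^1\|$ are at least $c\sqrt{D_m}$. Write $b_m(s)=1-a_m/N\ge1/2$, and put
$$R_m=b_m(\tau)n_m,\qquad\operatorname{dist}(x)=\Big(\sum_m\big(\sqrt{1+|x_m|^2}-R_m\big)^2\Big)^{1/2}.$$
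The function $\operatorname{dist}$ is 1-Lipschitz and its square is smooth. Let
$$k(x)=\frac t\omega\sum_i\cos\omega x_i-k_0,$$
with $k_0$ chosen so that $\mathbb Ek(U(0,\tau))=0$. Finally, set
$$H(x)=\chi\Big(\frac{\operatorname{dist}(x)}h\Big)\,\chi\Big(\frac{|k(x)|}{th\sqrt D}\Big)\,k(x),\qquad f=(g_0+Hv)^{-1}.$$

The function $H$ is smooth and even, with $|H|\le2th\sqrt D$ and $|\nabla H|\le Ct\sqrt D$. Hence
$$|Hv|\le2th,\qquad\|\partial(Hv)\|_{\rm op}\le Ct,\qquad|\partial(Hv)|_F\le Ct+2th=o(\beta\sqrt D).$$
So $f\in\mathcal F_{Ct}$, which is contained in $\mathcal F_\eta$ if $c_1\le1/(CL)$. We apply Lemmas 1–3 with $Ct$ in place of $\eta$. Using (15) and expanding the inverse Jacobian, we also get
$$|r|\le2\beta\sqrt D/\omega,\qquad\big|\partial r(\theta)-\beta\,\mathrm{diag}(\cos\omega u_i)\big|_F=o(\beta\sqrt D),\tag{16}$$
uniformly in $\theta$.

### C.2 The Bayes residual follows the ripple

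By (16) and Lemma 1, $\|w\|\le C\beta\sqrt{ND}$. We have $\omega y=\omega u+\xi$, and $\mathbb E[\xi_i\sin(a+\xi_i)]=\exp(-1/2)\cos a$ for every real $a$. Thus (6) and (16) give
$$\mathbb E[\psi(y)\cdot w]=-\exp(-1/2)\,\beta\sqrt N\sum_iS_{ii}^*\,\mathbb E\cos^2\omega u_i+o(\beta\sqrt N\,D).$$
Here $S_{ii}^*\ge1/2$ and $\mathbb E\cos^2\omega\theta_i\ge1/2$. Replacing $\theta$ by $u$ changes $\sum_i\cos^2\omega\theta_i$ by at most $\omega\sqrt D\,|r|\le2\beta D$. Therefore
$$\mathbb E[\psi(y)\cdot w]\le-c\beta\sqrt N\,D.\tag{17}$$

Next, (5), (8) and (16) give
$$e=\alpha S\nabla H(\hat u)+O\big(\beta(\sqrt D+\rho)\big).$$
The remainder contributes at most $C\Delta^2(1+\rho/\sqrt D)\le C\Delta^2+C\Delta\rho$ to $|\mathbb E[e\cdot w]|$. Also $t^2D=o(\Delta^2)$. With $T=\mathbb E[\alpha S\nabla H(\hat u)\cdot w]$, Lemma 2 becomes
$$c_2\rho^2-C_2\Delta^2\ \le\ F+2T\ \le\ C_2(\rho^2+\Delta^2),\tag{18}$$
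where $c_2$ and $C_2$ do not depend on $L$.

### C.3 The adapted module norms concentrate

Since $g_0^{-1}$ is 2-Lipschitz, $|y-y^1|\le4th$. Suppose that $\rho\le CL\Delta$. Then (7), Lemma 1 and (15) give $\|\hat u-U(\phi,s)\|=o(h)$. Together with (3), this yields
$$\|\operatorname{dist}(\hat u)-\bar d\,\|=o(h),\qquad\text{where }\ \bar d^{\,2}=\sum_m\big(\|U_m(\phi,s)\|-R_m\big)^2.\tag{19}$$

### C.4 The target has low loss

At $(0,\tau)$ we have $\rho=\Delta$ and $\bar d=0$. The Poincaré inequality gives
$$\|k(\hat u)\|\le t\sqrt D\,\big(C+\|\hat u-U(0,\tau)\|\big)=o(th\sqrt D).$$
So with probability $1-o(1)$, both cutoffs equal one near $\hat u$, and then $\nabla H(\hat u)=-t\psi(\hat u)$.

Moreover, $\|\psi(\hat u)-\psi(y)\|\le\omega\|z\|/N=o(\sqrt D)$, $\|S-I\|_{\rm op}=o(1)$, and $\|\alpha-\bar\alpha(\tau)\|=o(1)$ by Lemma 3. Since $|\nabla H|\le Ct\sqrt D$ everywhere, it follows that
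$$\alpha S\nabla H(\hat u)=-\bar\alpha(\tau)\,t\,\psi(y)+o(t\sqrt D).$$
By (17), $T\ge c_3t\beta\sqrt N\,D=c_3L\Delta^2$, with $c_3$ independent of $L$. Fix $L=\max\{1,2C_2/c_3\}$. Then (18) gives
$$F(0,\tau)\le-2C_2\Delta^2 .$$

### C.5 Every solution is near the target

At a solution, $F\le-2C_2\Delta^2$. So (18) gives $2T\ge c_2\rho^2+C_2\Delta^2$.

On the other hand, $\nabla H(\hat u)$ vanishes outside the event $\mathcal A=\{\operatorname{dist}(\hat u)\le2h\}$, and $|\alpha|\le|p|/\sqrt D$. By Hölder's inequality,
$$|T|\le Ct\,(\mathbb E|p|^4)^{1/4}\,\mathbb P(\mathcal A)^{1/4}\,\|w\|\le CL(\Delta^2+\Delta\rho)\,\mathbb P(\mathcal A)^{1/4}.$$
Comparing the two bounds gives $\rho\le CL\Delta$ and $\mathbb P(\mathcal A)\ge cL^{-4}$. Thus (19) applies and forces $\bar d\le3h$.

It remains to pass from norms to variances. Since $y^1$ is centered,
$$\|U_m\|^2=b_m(\hat s)^2n_m^2+a_m^2|\hat\phi_m|^2/N^2,$$
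and hence
$$0\le\|U_m\|-b_m(\hat s)n_m\le\frac{C|\hat\phi_m|^2}{N^2n_m}.$$
Let $Y_m=|b_m(\hat s)-b_m(\tau)|\,n_m$. Since $Y_m\le Bn_m/N$,
$$Y_m^2\le Y_m\big|\|U_m\|-R_m\big|+C|\hat\phi_m|^2/N^3 .$$
Summing and using Young's inequality gives $\sum_mY_m^2\le\bar d^{\,2}+C|\hat\phi|^2/N^3$. Finally, $Y_m\ge c\sqrt{D_m}\,|\hat s_m-\tau_m|/N$. Therefore, for $N_0$ large,
$$|\hat s-\tau|_D^2\le CN^2h^2+CL^2\Delta^2/N\le C\varepsilon^2\Delta^2 .$$
The last constant depends only on $B$, so rescaling $\varepsilon$ completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 1 and $|\hat s_m-s_m^*|\le B$. For the lower bound, take $\varepsilon=1/2$ and $c'=\min\{c_1,1/2\}$. Obtain $\tau$ from $s^*$ by moving coordinate $m$ a distance $c'\mu_m$, in a direction that keeps it in $[1/B,B]$. Then $\Delta=c'\mu_m\sqrt{D_m}$ satisfies (2). Theorem 2 gives a map whose solutions have $|\hat s_m-\tau_m|\le c'\mu_m/2$, and hence $|\hat s_m-s_m^*|\ge c'\mu_m/2$. ∎
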